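\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{fact}[definition]{Fact}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\K}{\mathbf{K}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\mb}{\overline{\mathbf{m}}}
\newcommand{\LP}{\mathrm{P}}
\newcommand{\LQ}{\mathrm{Q}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Ma}{\mathrm{M}_a}
\newcommand{\Mt}{\mathrm{M}_{total}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Unp}{\mathrm{Unp}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A limit law for the simplicity bubble problem]{A Limit Law and the Optimal Constant\\ for the Simplicity Bubble Problem}
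\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner is deceived when its model is optimal on the available data but stops being optimal once fresh data arrive. Abrah\~ao et al.\ showed that, under the universal distribution and above a certain size, one unpredictably deceiving dataset is as probable as any other single dataset, up to a factor depending on the learning algorithm. We show that single datasets are asymptotically negligible, and we treat the total probability of deception instead. For every learning algorithm, deterministic or randomised, the probability of deception given at least $k$ available data points converges as $k\to\infty$, and so does the probability of unpredictable deception. Under the hypothesis used for the earlier theorem both limits are positive, so the deceivers together outweigh any single dataset by a factor that tends to infinity. For standard criteria, such as mean squared error, and for learners that fit the data whenever possible, the lower bound is independent of the learner. We then identify the least possible limiting probability of deception. It lies strictly between $0$ and $1$, no learner does better even if it is uncomputable, and deterministic algorithms come arbitrarily close to it. The main tool is an extension of the limit theorem of Barmpalias and Lewis-Pye from computable series to lower semicomputable ones.
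\end{abstract}

\maketitle

\section{Introduction}

Generalising from data requires some assumption about how the data arise. A common one is that simple datasets are more likely than complex ones, and algorithmic information theory expresses it through the universal distribution. One would like to know how far this assumption protects a learner, especially when the available dataset is very large.

Abrah\~ao, Zenil, Porto, Winter, Wehmuth and D'Ottaviano \cite{Source} showed that the protection is incomplete. An available dataset \emph{deceives} a learning algorithm $\LP$ if the model that $\LP$ returns is optimal on it, but is not optimal after the fresh data are added. The deceiver is \emph{unpredictable} if the model that $\LP$ finds from all the data cannot be described briefly from what was known before. Their main theorem \cite[Theorem~5.6]{Source} provides a size $k$ and an unpredictable deceiver whose probability is at least $c_{\LP}$ times that of any other single dataset of size at least $k$. They call the phenomenon the \emph{simplicity bubble effect}.

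That theorem compares individual datasets at a threshold tied to $\LP$. It leaves open how the probability of being deceived behaves as the threshold grows, whether better algorithms can bring it down to zero, and whether uncomputable methods would help. This article answers the three questions.

Formally, let $\Prob_k$ be the universal distribution conditioned on the available dataset having at least $k$ points. Let $\Dec(\LP)$ be the event that $\LP$ is deceived. Let $\Unp_g(\LP)$ be the event that, in addition, the new optimal model needs at least $g(x)$ further bits of information. Here $x$ is the available dataset and $g$ is any total computable function; Remark~\ref{remUnp} compares this with the formulation in \cite{Source}. There are two main results.

\smallskip
\noindent\emph{The limit law} (Theorem~\ref{thmLimit}). For every learning algorithm, both $\Prob_k[\Dec(\LP)]$ and $\Prob_k[\Unp_g(\LP)]$ converge as $k\to\infty$. Under the hypothesis on $\LP$ that is used in \cite{Source},
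\[
\Prob_k[\Unp_g(\LP)]\geq c\,2^{-\K(\LP,g)}\quad\text{for all }k,
\qquad
\frac{\Prob_k[\Unp_g(\LP)]}{\max_{\mathrm{D}}\Prob_k[\mathrm{D}]}\longrightarrow\infty ,
\]
where $\K$ is prefix complexity and $\mathrm{D}$ ranges over single datasets. The comparison between single datasets also holds, at every threshold.

\smallskip
\noindent\emph{The optimal constant} (Theorem~\ref{thmOptimal}). Suppose the optimality criterion is \emph{regular}, as mean squared error is for polynomial regression and for ReLU networks. Consider all learners that return an optimal model whenever there is one, with no computability requirement. The lower bound then becomes $c\,2^{-\K(g)}$, which does not involve the learner. Moreover, there is $\delta^*\in(0,1)$ with
\[
\lim_{k\to\infty}\ \inf_{\LQ\text{ arbitrary}}\Prob_k[\Dec(\LQ)]
\;=\;\delta^*\;=\;
\inf_{\LP\text{ computable}}\ \lim_{k\to\infty}\Prob_k[\Dec(\LP)] .
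\]

The lower bounds come from familiar domination and counting arguments. Such arguments lose a constant factor, so they yield neither the limits nor the last equality. For these we study how the mass of a lower semicomputable series is enumerated. We show that the randomness of Chaitin's $\Omega$ forces almost all of the mass in a distant tail to arrive promptly. It follows that the tail has exact asymptotics, and that a computable time bound captures all but an $\eps$ fraction of it.

Section~\ref{secBackground} reviews earlier work and states the results we quote. Sections~\ref{secSetting} and~\ref{secDeceivers} define learning processes and deceivers. The theorems are proved in Section~\ref{secResults}. Section~\ref{secDiscussion} discusses their sharpness and their consequences for avoiding the simplicity bubble.

\section{Background}\label{secBackground}

\subsection{Learning under the universal distribution}

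Under a uniform prior, no learner generalises better than another \cite{Wolpert}. Under a universal prior some advantage is possible, in classification \cite{LH} and in optimisation \cite{ELH}. On the other hand, every computable predictor fails on a sequence that is about as simple as the predictor itself \cite{Legg}. The theorem of \cite{Source} is a limitation of this last kind. The later papers \cite{Zemblanity,Nomic} use it, with its algorithm-dependent constant, in social and philosophical settings.

Our lower bounds use an idea of Li and Vit\'anyi \cite{LV92}: bad instances that can be found effectively receive a constant share of the universal distribution. Vovk \cite[Theorem~6]{Vovk} recently proved a bound of this type for nonstochastic objects among objects of high complexity. Tails of the universal distribution have been compared with other quantities, up to constant or larger factors, in \cite{BS,Bauwens,Andreev,Vovk}.

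The closest exact result is the limit theorem of Barmpalias and Lewis-Pye \cite{BLP}, which concerns the tails of \emph{computable} series. Miller \cite{Miller} extended it to differences of left-c.e.\ reals, and Titov \cite{Titov} to monotone computable translation functions. It does not apply directly to the universal distribution, whose terms are not computable. To our knowledge, Lemmas~\ref{lemTail} and~\ref{lemApprox} below are new.

\subsection{Algorithmic information and the halting probability}

See \cite{DH,LV} for the standard notions. Fix a universal prefix machine $\U$, with prefix complexity $\K$, and let
\[
\m(z)=\sum_{\U(p)=z}2^{-|p|}.
\]
A nonnegative function is \emph{lower semicomputable} if it is the pointwise limit of a computable nondecreasing sequence of nonnegative rational-valued functions. By the coding theorem, $\m$ dominates every lower semicomputable function of sum at most $1$, up to a constant factor. Applying this to $\sum_e2^{-\K(e)}\nu_e$ gives the following form.

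\begin{fact}\label{factDom}
Let $\nu_e(z)$ be lower semicomputable in $(e,z)$, with $\sum_z\nu_e(z)\leq1$ for each $e$. There is $c>0$ such that $\m(z)\geq c\,2^{-\K(e)}\nu_e(z)$ for all $e$ and $z$.
\end{fact}

The halting probability $\Omega=\sum_z\m(z)$ is Martin-L\"of random. Fix a computable sequence of rationals $0=\Omega_0<\Omega_1<\cdots$ converging to $\Omega$, and put
\[
r_t=\Omega-\Omega_t .
\]

\begin{fact}[Barmpalias and Lewis-Pye]\label{factBLP}
Let $(\alpha_t)$ be a computable nondecreasing sequence of rationals with finite limit $\alpha$. Then $(\alpha-\alpha_t)/r_t$ converges to a finite limit, which is the same for all such sequences converging to $\alpha$.
\end{fact}

For Martin-L\"of random $\alpha$ this is \cite[Theorem~1.7]{BLP}. The general case follows by applying it to $\alpha+\Omega$, which is random by a theorem of Demuth (see \cite[Section~1.3.1]{BLP}). Taking $\alpha_t=\Omega_{f(t)}$ gives
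\begin{equation}\label{eqSlow}
r_{f(t)}/r_t\longrightarrow1
\quad\text{for every computable, nondecreasing, unbounded }f .
\end{equation}

\section{A computability-theoretic setting for learning}\label{secSetting}

We follow \cite[Section~3]{Source}, keeping only what the proofs need and allowing a wider class of learners.

\subsection{The data generating process}

A \emph{dataset} is a nonempty finite sequence of points from a fixed nonempty decidable set. Its size $|x|$ is its number of points. We write $x$ for the available dataset, $y$ for the fresh dataset, and $xy$ for their concatenation. As in \cite[Definition~3.2]{Source}, the pair $(x,y)$ is drawn with probability proportional to $\m(x,y)$, the value of $\m$ on its code. Put
\[
\mb(x)=\sum_y\m(x,y),\qquad
\lambda(n)=\sum_{|x|=n}\mb(x),\qquad
\tau(k)=\sum_{n\geq k}\lambda(n).
\]
Thus $\Prob_k$ gives probability $\m(x,y)/\tau(k)$ to each pair with $|x|\geq k$.

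\subsection{Models and optimality}

\emph{Models} are given by codes from a decidable set. An \emph{optimality criterion} is a decidable relation ``$\M$ is optimal on the dataset $z$''. It incorporates the performance measure, the formal theory, and any computable split into training and test sets. We fix one criterion throughout. Theorem~\ref{thmLimit} holds for any criterion, while Theorem~\ref{thmOptimal} uses the following conditions.

\begin{definition}[Regular criterion]
Let $F$ be the set of datasets on which some model is optimal. The criterion is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $F$ is decidable and nonempty;
\item from $x\in F$ and $j\in\N$ one can compute a nonempty finite set $Y(x,j)$ of datasets such that $xy\in F$ for all $y\in Y(x,j)$, and no model is optimal on $xy$ for more than a fraction $2^{-j}$ of these $y$;
\item every model that is optimal on $x$ is optimal on $xy$ for some $y$.
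\end{enumerate}
\end{definition}

By (R1) and (R2), $F$ contains arbitrarily large datasets.

\begin{lemma}\label{lemExamples}
The following criteria are regular, for rational $\theta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Points lie in $\mathbb{Q}^d\times\mathbb{Q}$, and optimal means mean squared error at most $\theta$, where $\theta>0$. The models are the rational polynomials of degree at most a fixed bound, or all ReLU networks with rational weights.
\item Points lie in $\N\times\{0,1\}$, and optimal means error rate at most $\theta$, where $0\leq\theta<1/2$. The models are the indicator functions of finite sets.
\end{enumerate}
\end{lemma}

\begin{proof}
For (R3), append a point on the graph of the model. For (R1), the least error on a dataset is attained and can be computed exactly. For polynomials one solves the normal equations. The other two classes interpolate every finite table, so one takes the mean or the majority label at each input. One-point datasets belong to $F$.

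For (R2) in case (a), fix a positive integer $B$ with $B^2>8\theta$. For $b\in\{B,2B,\dots,2^jB\}$, let $y_b$ consist of fixed inputs $u_1,\dots,u_N$, all labelled $b$. Choose $N\geq|x|$ so large that the constant model $b$ is optimal on $xy_b$ for each $b$. If $\M$ is optimal on $xy_b$, then $\sum_i(\M(u_i)-b)^2\leq2\theta N$. If this holds for both $b$ and $b'$, the triangle inequality gives $(b-b')^2\leq8\theta$, so $b=b'$.

In case (b), take all $2^N$ labellings $y$ of $N$ distinct inputs that do not occur in $x$. Each $xy$ lies in $F$. A given model is optimal on $xy$ for at most a fraction $2^{-N}\sum_{i\leq\theta(N+|x|)}\binom Ni$ of them. This tends to $0$ because $\theta<1/2$, so a suitable $N$ can be found by search.
\end{proof}

\subsection{Learners and learning processes}

\begin{definition}[Learner]
A \emph{learner} $\LQ$ assigns to each dataset $z$ a probability distribution $\LQ(\cdot\mid z)$ on models. It is a \emph{learning algorithm} if $\LQ(\M\mid z)$ is a computable real, uniformly in $\M$ and $z$. A \emph{deterministic} learning algorithm is a total computable map $z\mapsto\LP(z)$. A learner is \emph{complete} if, on every $z\in F$, it returns a model optimal on $z$ with probability one.
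\end{definition}

Learning algorithms include all programs that toss fair coins and halt almost surely. Each learner comes with a string $\langle\LQ\rangle$. For an algorithm this is its program, including any formal theory it uses; otherwise it is arbitrary.

In the \emph{learning process} we first draw $(x,y)$. We then draw $\Ma$ from $\LQ(\cdot\mid x)$ and, independently, $\Mt$ from $\LQ(\cdot\mid xy)$. Probabilities of events include these draws.

\section{Deceiving datasets and unpredictable models}\label{secDeceivers}

\begin{definition}[Deceivers]
Let $g$ be a total computable function from datasets to $\N$. The event $\Dec(\LQ)$ is that $\Ma$ is optimal on $x$ but not on $xy$. The event $\Unp_g(\LQ)$ is that $\Dec(\LQ)$ occurs, $\Mt$ is optimal on $xy$, and
\[
\K\big(\Mt\mid x,\langle\LQ\rangle,\Ma\big)\geq g(x).
\]
For a deterministic algorithm these events are sets of pairs $(x,y)$, called \emph{deceivers} and \emph{$g$-unpredictable deceivers}.
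\end{definition}

\begin{remark}\label{remUnp}
In \cite[Definition~4.1]{Source}, unpredictability means that the conditional complexity above is at least $\K(\Mt)-C$, where $C<\K(\Mt)$. The proof of \cite[Theorem~5.5]{Source} obtains this with $C=\K(x,\langle\LP\rangle,\Ma)+O(1)$. With that $C$ the first inequality holds for every model, so the requirement is that $\K(\Mt)$ exceed $C$. For deterministic $\LP$, an upper bound on $C$ is computable from $x$. Hence, for a suitable $g$, every $g$-unpredictable deceiver is unpredictable in this sense, even with $C<\K(\Mt)/|x|$.

The wording of that definition asks for $C$ to be independent of $x$. This is impossible as $|x|\to\infty$ for an algorithm that records the number of training points in the code of its model. Indeed, let $S_n$ be the set of codes recording a number at least $n$, so that $\m(S_n)\to0$. Given $x$ and $j$, enumerate $2^j\m$ on $S_{|x|}$ for as long as the total stays at most $1$. Once $\m(S_{|x|})\leq2^{-j}$, the conditional coding theorem gives $\K(\Mt\mid x)\leq\K(\Mt)-j+O(\log j)$. This is why we use the function $g$.
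\end{remark}

A lower bound needs some hypothesis on the algorithm, since an algorithm that always returns the same model has no unpredictable deceiver.

\begin{definition}[Revisable algorithm]
A deterministic learning algorithm $\LP$ is \emph{revisable} if there are arbitrarily large $x$ for which the set
\[
\{\LP(xy):(x,y)\in\Dec(\LP)\text{ and }\LP(xy)\text{ is optimal on }xy\}
\]
is infinite.
\end{definition}

This is the property used in the proofs of \cite[Lemmas~5.3 and~5.4]{Source}. They take an arbitrarily large available dataset and enumerate arbitrarily many distinct optimal models of its deceiving extensions.

\section{The probability of deception}\label{secResults}

\subsection{Tails of lower semicomputable series}

For a summable function $\mu\colon\N\to[0,\infty)$, write $S_\mu(k)=\sum_{n\geq k}\mu(n)$.

The first lemma is the central step. When $\mu$ is only lower semicomputable, mass may be added to $\mu(n)$ long after stage $n$, so the tail $S_\mu(k)$ differs from the mass enumerated after stage $k$. We measure each delay by how much the approximation of $\Omega$ grows during it. A long delay gives information about the position of $\Omega$, and this limits the mass that can be so delayed.

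\begin{lemma}\label{lemTail}
If $\mu$ is lower semicomputable and summable, then $S_\mu(k)/r_k$ converges to a finite limit.
\end{lemma}

\begin{proof}
List the increments of an approximation of $\mu$ one at a time, inserting zero increments where needed. This gives computable sequences of integers $0\leq n_s<s$ and rationals $w_s\geq0$, for $s\geq1$, with $\mu(n)=\sum_{s:\,n_s=n}w_s$. Put
\[
\ell_s=\Omega_s-\Omega_{n_s}>0,\qquad\text{so that}\qquad r_{n_s}=r_s+\ell_s .
\]
Fix a rational $\eps\in(0,1/2)$. Call $s$ \emph{late} if $\ell_s>\eps r_{n_s}$, and \emph{prompt} otherwise. We shall not need to decide which is the case.

\smallskip
\emph{Step 1: late increments are negligible.} Consider the function on $\mathbb{R}$ given by
\[
\Phi(u)=\sum_s\frac{w_s}{\ell_s}\,\mathbf{1}\big[\Omega_{n_s}<u<\Omega_{n_s}+\ell_s/\eps\big].
\]
Its integral is $\eps^{-1}\sum_sw_s$, which is at most some positive integer $L$. The sets $\{\Phi>2^iL\}$ are uniformly effectively open and have measure at most $2^{-i}$. They form a Martin-L\"of test, so $\Phi(\Omega)<\infty$. The $s$-th interval contains $\Omega$ exactly when $s$ is late. Therefore
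\begin{equation}\label{eqLateSum}
\sum_{s\text{ late}}\frac{w_s}{\ell_s}<\infty .
\end{equation}
If $n_s\geq k$, then $s>k$ and $\ell_s<r_{n_s}\leq r_k$. Hence
\begin{equation}\label{eqLateTail}
\sum_{s\text{ late},\ n_s\geq k}w_s\;\leq\;r_k\sum_{s\text{ late},\ s>k}\frac{w_s}{\ell_s}\;=\;o(r_k).
\end{equation}

\smallskip
\emph{Step 2: an auxiliary real.} Spread the weight $w_s$ uniformly over the interval $J_s=[\Omega_s,\Omega_s+\ell_s]$. Writing $|\cdot|$ for the length of an interval, put
\[
\alpha_t=\sum_s\frac{w_s}{\ell_s}\,\big|J_s\cap[0,\Omega_t]\big|,
\qquad
G(h)=\sum_s\frac{w_s}{\ell_s}\,\big|J_s\cap[\Omega-h,\Omega]\big|\quad(h>0).
\]
Only indices $s<t$ contribute to $\alpha_t$. So $(\alpha_t)$ is a computable nondecreasing sequence of rationals, bounded by $\sum_sw_s$. Its limit $\alpha$ satisfies $\alpha-\alpha_t=G(r_t)$. By Fact~\ref{factBLP}, $G(r_t)/r_t$ tends to a finite limit $A$. For $r_{t+1}<h\leq r_t$ we have
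\[
G(r_{t+1})/r_t\;\leq\;G(h)/h\;\leq\;G(r_t)/r_{t+1},
\]
and $r_{t+1}/r_t\to1$ by \eqref{eqSlow}. Thus $G(h)/h\to A$ as $h\downarrow0$.

\smallskip
\emph{Step 3: removing the late part.} Split $G=G_{\mathrm{late}}+G_{\mathrm{prompt}}$ according to the type of $s$. The ratio $|J_s\cap[\Omega-h,\Omega]|/h$ is at most $1$. As $h\downarrow0$, it tends to $1$ if $\ell_s\geq r_s$ and to $0$ otherwise. Every $s$ with $\ell_s\geq r_s$ has $\ell_s\geq r_{n_s}/2$ and so is late. By \eqref{eqLateSum} and dominated convergence,
\[
\frac{G_{\mathrm{late}}(h)}{h}\longrightarrow B:=\sum_{s:\ \ell_s\geq r_s}\frac{w_s}{\ell_s}<\infty .
\]
Hence $G_{\mathrm{prompt}}(h)/h\to a:=A-B$. Neither $A$ nor $B$ depends on $\eps$.

\smallskip
\emph{Step 4: comparison with the tail.} If $s$ is prompt and $u\in J_s$, then
\[
(1-2\eps)\,r_{n_s}\;\leq\;r_{n_s}-2\ell_s\;\leq\;\Omega-u\;\leq\;r_{n_s}.
\]
So for prompt $s$, the interval $J_s$ is contained in $[\Omega-r_k,\Omega]$ when $n_s\geq k$, and is disjoint from $[\Omega-(1-2\eps)r_k,\Omega]$ when $n_s<k$. It follows that
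\[
G_{\mathrm{prompt}}\big((1-2\eps)r_k\big)\;\leq\sum_{s\text{ prompt},\ n_s\geq k}w_s\;\leq\;G_{\mathrm{prompt}}(r_k).
\]
Together with \eqref{eqLateTail}, this gives
\[
(1-2\eps)\,a\leq\liminf_k\frac{S_\mu(k)}{r_k}\leq\limsup_k\frac{S_\mu(k)}{r_k}\leq a .
\]
Since $\eps$ was arbitrary, the limit exists and equals $a$.
\end{proof}

We can now replace $r_k$ by the tail of the data generating process.

\begin{lemma}\label{lemTau}
The ratio $\tau(k)/r_k$ has a finite positive limit. Consequently $\tau(k+1)/\tau(k)\to1$, and $S_\mu(k)/\tau(k)$ converges for every lower semicomputable summable $\mu$.
\end{lemma}

\begin{proof}
The limit exists by Lemma~\ref{lemTail} applied to $\lambda$. For each $n$, choose computably one pair with $|x|=n+1$ and give it weight $\Omega_{n+1}-\Omega_n$. Fact~\ref{factDom} yields $\tau(k)\geq c\,r_k$, so the limit is positive. The other claims follow from \eqref{eqSlow} and Lemma~\ref{lemTail}.
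\end{proof}

The next lemma says that one computable time bound captures almost all of every tail. Because the limit in Lemma~\ref{lemTail} exists, we know approximately how much mass to wait for. The choice of successive stages resembles the one in \cite[Section~2.1]{BLP}.

\begin{lemma}\label{lemApprox}
Let $\mu_t(n)$ be computable nonnegative rationals, nondecreasing in $t$, with summable limit $\mu(n)$. For every $\eps>0$ there is a total computable $T\colon\N\to\N$ such that
\[
\sum_{n\geq k}\big(\mu(n)-\mu_{T(n)}(n)\big)\leq\eps\,\tau(k)\qquad\text{for all }k .
\]
\end{lemma}

\begin{proof}
Denote the left side by $R_T(k)$. Since $r_k=O(\tau(k))$, it suffices to obtain $R_T(k)\leq\eps r_k$ for all $k$. We first find $T$ and $k^*$ with
\begin{equation}\label{eqEventually}
R_T(k)\leq\tfrac{\eps}{2}\,r_k\qquad\text{for all }k\geq k^* .
\end{equation}

Let $a=\lim_kS_\mu(k)/r_k$. If $a=0$, take $T=0$. Otherwise fix a rational $b$ with $\max(0,a-\eps/2)<b<a$, and fix $k_0$ such that $S_\mu(k)>b\,r_k$ for all $k\geq k_0$. Given $k_i$, let $k_{i+1}$ be the least $t>k_i$ with
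\begin{equation}\label{eqBlock}
\sum_{k_i\leq n<t}\mu_t(n)>b\,(\Omega_t-\Omega_{k_i}).
\end{equation}
Such a $t$ exists, because the left side tends to $S_\mu(k_i)>b\,r_{k_i}$ while the right side stays below $b\,r_{k_i}$. So the sequence $(k_i)$ is computable.

Let $T(n)$ be the least $k_i$ greater than $n$. For $k\geq k_0$, summing \eqref{eqBlock} over the blocks that start at or after $T(k)$ gives
\[
\sum_{n\geq k}\mu_{T(n)}(n)\geq b\,r_{T(k)} .
\]
By \eqref{eqSlow}, $r_{T(k)}/r_k\to1$. Hence $\limsup_kR_T(k)/r_k\leq a-b<\eps/2$, which proves \eqref{eqEventually}.

Finally, increase the finitely many values $T(n)$ with $n<k^*$ until these $n$ contribute at most $\frac\eps2r_{k^*}$ to $R_T(0)$. The function $T$ remains computable, and for $k<k^*$ we get $R_T(k)\leq\eps r_{k^*}\leq\eps r_k$.
\end{proof}

The last lemma is the form in which we use the idea of \cite{LV92}.

\begin{lemma}\label{lemTransport}
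Let $(e,n)\mapsto A_{e,n}$ be a partial computable map whose values are nonempty finite sets of pairs $(x,y)$ with $|x|\geq n$. There is $c>0$ such that the following holds whenever $A_{e,n}$ is defined for all $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Each $(x,y)\in A_{e,n}$ has $\m(x,y)\geq c\,2^{-\K(e)}\lambda(n)/|A_{e,n}|$.
\item If a set $E$ contains at least half of $A_{e,n}$ for every $n$, then $\Prob_k[E]\geq\frac c2\,2^{-\K(e)}$ for all $k$.
\end{enumerate}
In particular, $\inf_k\Prob_k[E]>0$ for every decidable set $E$ of pairs in which $|x|$ is unbounded.
\end{lemma}

\begin{proof}
Let $\nu_e$ be obtained by spreading the weight $\lambda(n)$ uniformly over $A_{e,n}$, for each $n$ for which this set is defined. Then $\nu_e$ satisfies the hypotheses of Fact~\ref{factDom}, which gives (a). In (b), $\nu_e$ gives weight at least $\tau(k)/2$ to the pairs in $E$ with $|x|\geq k$, and Fact~\ref{factDom} applies again. For the last claim, let $A_{e,n}$ consist of the first pair in $E$ with $|x|\geq n$.
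\end{proof}

\subsection{The limiting probability of very large deceivers}

We now strengthen \cite[Theorem~5.6]{Source}. Let
\[
\pi_k=\max_{(x,y):\,|x|\geq k}\m(x,y)/\tau(k)
\]
be the largest probability of a single pair under $\Prob_k$. We write $\K(g)$ and $\K(\LP,g)$ for the complexities of the programs concerned. Part (iv) below is the comparison made in \cite{Source}, now at every threshold.

\begin{theorem}\label{thmLimit}
Let $\LP$ be a learning algorithm, possibly randomised, and let $g$ be total computable.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The limits
\[
\delta(\LP)=\lim_{k\to\infty}\Prob_k[\Dec(\LP)],
\qquad
\delta_g(\LP)=\lim_{k\to\infty}\Prob_k[\Unp_g(\LP)]
\]
exist, and $\pi_k\to0$.
\end{enumerate}
Suppose further that $\LP$ is deterministic and revisable. Then, with $c>0$ depending only on $\U$ and the criterion:
\begin{enumerate}[label=\textup{(\roman*)},start=2]
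\item $\Prob_k[\Unp_g(\LP)]\geq c\,2^{-\K(\LP,g)}$ for all $k$, so $\delta(\LP)\geq\delta_g(\LP)>0$;
\item $\Prob_k[\Unp_g(\LP)]/\pi_k\to\infty$;
\item if $g$ is a constant $d$, then for every $k$ some single $g$-unpredictable deceiver has probability at least $c\,2^{-\K(\LP,g)-d}\,\pi_k$ under $\Prob_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $E$ be any computably enumerable set of outcomes $(x,y,\Ma,\Mt)$. The function
\[
\mu(n)=\sum_{(x,y,\M,\M')\in E,\ |x|=n}\m(x,y)\,\LP(\M\mid x)\,\LP(\M'\mid xy)
\]
is lower semicomputable and at most $\lambda(n)$. So $\Prob_k[E]=S_\mu(k)/\tau(k)$ converges, by Lemma~\ref{lemTau}.

The event $\Dec(\LP)$ is decidable. So is the event $E_1$ that $\Dec(\LP)$ occurs and $\Mt$ is optimal on $xy$. The subset $E_2\subseteq E_1$ on which $\K(\Mt\mid x,\langle\LP\rangle,\Ma)<g(x)$ is computably enumerable, and $\Unp_g(\LP)=E_1\setminus E_2$. Hence both limits exist. Also, by Lemma~\ref{lemTau},
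\[
\pi_k\leq\sup_{n\geq k}\frac{\lambda(n)}{\tau(n)}=\sup_{n\geq k}\Big(1-\frac{\tau(n+1)}{\tau(n)}\Big)\longrightarrow0 .
\]

(ii) Given a pair of programs $e=(\LP,g)$ and a number $n$, search by dovetailing for a dataset $x$ with $|x|\geq n$ and for $N=2^{g(x)+1}$ datasets $y_1,\dots,y_N$ such that:
\begin{itemize}
\item each $(x,y_i)$ is a deceiver;
\item each $\LP(xy_i)$ is optimal on $xy_i$;
\item the models $\LP(xy_i)$ are pairwise distinct.
\end{itemize}
Let $A_{e,n}=\{(x,y_1),\dots,(x,y_N)\}$ be the first solution found. Since $\LP$ is revisable, the search succeeds for every $n$.

Fewer than $2^{g(x)}$ strings have complexity less than $g(x)$ given $(x,\langle\LP\rangle,\LP(x))$. So at least half of $A_{e,n}$ lies in $\Unp_g(\LP)$, and Lemma~\ref{lemTransport}(b) applies. The search procedure is the same for all $e$, so the constant does not depend on $\LP$ or $g$.

(iii) This follows from (i) and (ii).

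(iv) Let $(x',y')$ attain $\pi_k$ and put $n=|x'|\geq k$, so that $\lambda(n)\geq\m(x',y')$. The set $A_{e,n}$ has $2^{d+1}$ elements and contains a $g$-unpredictable deceiver. Apply Lemma~\ref{lemTransport}(a) to that deceiver.
\end{proof}

\subsection{The optimal constant over all learners}

The bound in Theorem~\ref{thmLimit}(ii) weakens as the algorithm becomes more complex. For regular criteria this dependence can be removed, and the best constant can be identified. For $x\in F$ let
\[
v(x)=\sup_{\M\text{ optimal on }x}\ \sum_{y:\ \M\text{ optimal on }xy}\m(x,y),
\]
and put
\[
\delta^*_k=\frac1{\tau(k)}\sum_{x\in F,\ |x|\geq k}\big(\mb(x)-v(x)\big).
\]
This is the Bayes risk of deception for a complete learner that knows the uncomputable distribution $\m$ exactly.

\begin{theorem}\label{thmOptimal}
Let the criterion be regular.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $c>0$, depending only on $\U$ and the criterion, such that for every complete learner $\LQ$, every total computable $g$ and every $x\in F$,
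\[
\Prob\big[\Unp_g(\LQ)\ \big|\ \text{the available dataset is }x\big]\geq c\,2^{-\K(g)} .
\]
After decreasing $c$, the same bound holds for $\Prob_k[\Unp_g(\LQ)]$ for all $k$.
\item For every $\eps>0$ there is a complete deterministic learning algorithm $\LP_\eps$ such that, for every complete learner $\LQ$ and all $k$,
\[
\Prob_k[\Dec(\LP_\eps)]-\eps\;\leq\;\delta^*_k\;\leq\;\Prob_k[\Dec(\LQ)] .
\]
\item The limit $\delta^*=\lim_k\delta_k^*$ exists and satisfies $0<\delta^*<1$. It is the infimum of $\delta(\LP)$ over complete deterministic learning algorithms. Every complete learner, computable or not, has $\liminf_k\Prob_k[\Dec(\LQ)]\geq\delta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We combine domination with a counting argument of the no free lunch type \cite{Wolpert}. For $x\in F$ put $Y_x=Y(x,g(x)+1)$. Let $\nu_g(x,y)=\mb(x)/|Y_x|$ when $x\in F$ and $y\in Y_x$, and let it be $0$ otherwise. This is lower semicomputable uniformly in a program for $g$, and has sum at most $1$. By Fact~\ref{factDom},
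\begin{equation}\label{eqCond}
\frac{\m(x,y)}{\mb(x)}\geq\frac{c'\,2^{-\K(g)}}{|Y_x|}\qquad(x\in F,\ y\in Y_x).
\end{equation}

Condition on $x$ and on $\Ma$. By completeness $\Ma$ is optimal on $x$, and given $x$ it is independent of $y$. Let $H$ consist of $\Ma$ and all models $\M$ with $\K(\M\mid x,\langle\LQ\rangle,\Ma)<g(x)$. Then $|H|\leq2^{g(x)}$. By (R2), for at least half of the $y\in Y_x$ no member of $H$ is optimal on $xy$.

For such $y$ the learner is deceived. Moreover $xy\in F$, so $\Mt$ is optimal on $xy$ and therefore lies outside $H$. Thus $\Unp_g(\LQ)$ occurs. By \eqref{eqCond}, these $y$ have conditional probability at least $\frac12c'2^{-\K(g)}$. Averaging over $\Ma$ proves the first claim. The second follows because $\inf_k\Prob_k[x\in F]>0$ by Lemma~\ref{lemTransport}.

(ii) On $x\in F$, a complete learner draws a model that is optimal on $x$. For each such model, the pairs $(x,y)$ on which it stops being optimal have $\m$-mass at least $\mb(x)-v(x)$. Summing over $x$ gives the right-hand inequality.

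For the left-hand inequality, let $\m_t(x,y)$ be the contribution to $\m(x,y)$ of the programs of length at most $t$ that halt within $t$ steps. The function $\m_t$ and its finite support are computable from $t$. For $x\in F$, let $\LP_0(x)$ be the first model optimal on $x$. Let $C_t(x)$ consist of $\LP_0(x)$ and those among the first $t$ models that are optimal on $x$. Define
\[
v_t(x)=\max_{\M\in C_t(x)}\ \sum_{y:\ \M\text{ optimal on }xy}\m_t(x,y),
\qquad
\mu_t(n)=\sum_{x\in F,\ |x|=n}v_t(x).
\]
These are computable rationals, nondecreasing in $t$, and $v_t(x)\to v(x)$. By monotone convergence,
\[
\mu_t(n)\longrightarrow\mu(n):=\sum_{x\in F,\ |x|=n}v(x)\;\leq\;\lambda(n).
\]

Take $T$ from Lemma~\ref{lemApprox}. On $x\in F$, let $\LP_\eps$ return the first model attaining the maximum in $v_{T(|x|)}(x)$. Outside $F$, let $\LP_\eps$ and $\LP_0$ return a fixed model. Both are total computable by (R1), and both are complete. The algorithm $\LP_\eps$ is never deceived when $x\notin F$. When $x\in F$, its deceivers $(x,y)$ have mass at most $\mb(x)-v_{T(|x|)}(x)$, because $\m\geq\m_{T(|x|)}$. Hence
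\[
\Prob_k[\Dec(\LP_\eps)]\leq\delta_k^*+\frac1{\tau(k)}\sum_{n\geq k}\big(\mu(n)-\mu_{T(n)}(n)\big)\leq\delta_k^*+\eps .
\]

(iii) The function $\lambda_F(n)=\sum_{x\in F,\,|x|=n}\mb(x)$ is lower semicomputable and summable, and
\[
\delta_k^*=\frac{S_{\lambda_F}(k)-S_\mu(k)}{\tau(k)} .
\]
So $\delta^*_k$ converges by Lemma~\ref{lemTau}. Letting $k\to\infty$ in (ii) gives the claims about the infimum and the lower limit.

By (i) with $g=0$, the numbers $\delta(\LP)$ for complete $\LP$ have a common positive lower bound. Hence $\delta^*>0$. Finally, consider the pairs for which $\LP_0(x)$ is optimal on both $x$ and $xy$. They form a decidable set, and by (R3) it contains pairs with arbitrarily large $|x|$. Lemma~\ref{lemTransport} then gives $\delta^*\leq\delta(\LP_0)<1$.
\end{proof}

\section{Discussion}\label{secDiscussion}

For a regular criterion and a complete learning algorithm, requiring more data drives the probability of deception to a definite positive value. The universal distribution is essential to this convergence. Under any computable distribution with unbounded sizes, one can compute $k_1<k_2<\cdots$ such that the tail at $k_{i+1}$ is less than $1/i$ times the tail at $k_i$. The union of alternate blocks $[k_i,k_{i+1})$ is then a decidable set of sizes whose conditional probability has lower limit $0$ and upper limit $1$.

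\subsection{Sharpness of the constants}

The lower bounds must depend on $g$, because $\inf_g\delta_g(\LP)=0$ for every deterministic $\LP$. To see this, apply Lemma~\ref{lemApprox} to $\lambda$, approximated by means of $\m_t$. The pairs with $\m_{T(|x|)}(x,y)=0$ have probability at most $\eps$ under every $\Prob_k$. The remaining pairs with $|x|=n$ form a finite set computable from $n$. So some computable $g$ exceeds the conditional complexity of $\LP(xy)$ on all of them, and then $\delta_g(\LP)\leq\eps$.

The inequalities $0<\delta^*<1$ are the best that hold for all machines. For $L\geq1$, define a universal machine $\U'$ by $\U'(0^Lp)=\U(p)$ together with one of the following two rules. Each applies after reading $1p$, where $\U(p)$ is a pair whose available part has size $n$.
\begin{itemize}
\item Output the first pair $(x,y)$ with $|x|\geq n$ that does not deceive $\LP_0$.
\item Find the first $x\in F$ with $|x|\geq n$ and read $\lceil\log_2|Y(x,L)|\rceil$ more bits. If they index some $y\in Y(x,L)$, output $(x,y)$.
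\end{itemize}
The programs starting with $0$ give the tail at $k$ mass $2^{-L}\tau(k)$, while those starting with $1$ give it mass at least $\tau(k)/4$. So $\delta^*=O(2^{-L})$ under the first rule. Under the second, (R2) gives $\delta^*=1-O(2^{-L})$.

\subsection{Attempts to avoid the simplicity bubble}

Two questions left open in \cite[Sections~3.6 and~6]{Source} are whether the effect persists for truly randomised learners, and whether it occurs for much smaller datasets. For regular criteria and complete learners, Theorem~\ref{thmOptimal}(i) answers both positively. It allows arbitrary randomisation, and it holds for every available dataset in $F$, however small.

It is also suggested in \cite{Source} that methods based on algorithmic information might overcome the limitation. As long as the data remain universally distributed, Theorem~\ref{thmOptimal} shows what such methods can gain. A complete learner with exact access to $\K$, to $\m$, or to any other oracle is still deceived with asymptotic probability at least $\delta^*$. One deterministic algorithm matches all these learners to within $\eps$, at all thresholds at once.

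Our proofs give no rate of convergence and no explicit bound on the running time of $\LP_\eps$. They also do not compute $\LP_\eps$ from $\eps$, since Lemma~\ref{lemApprox} uses finitely many non-effective choices. We do not know whether analogous results hold for resource-bounded universal distributions.

\begin{thebibliography}{99}

\bibitem{Source}
F.~S. Abrah\~ao, H.~Zenil, F.~Porto, M.~Winter, K.~Wehmuth, I.~M.~L. D'Ottaviano, A simplicity bubble problem in formal-theoretic learning systems, arXiv:2112.12275.

\bibitem{Wolpert}
D.~H. Wolpert, The lack of a priori distinctions between learning algorithms, Neural Computation 8 (1996) 1341--1390.

\bibitem{LH}
T.~Lattimore, M.~Hutter, No free lunch versus Occam's razor in supervised learning, arXiv:1111.3846.

\bibitem{ELH}
T.~Everitt, T.~Lattimore, M.~Hutter, Free lunch for optimisation under the universal distribution, arXiv:1608.04544.

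\bibitem{Legg}
S.~Legg, Is there an elegant universal theory of prediction?, in: Algorithmic Learning Theory (ALT 2006), Springer, 2006.

\bibitem{Zemblanity}
F.~S. Abrah\~ao, R.~P. Cavassane, M.~Winter, M.~Vitti Rodrigues, I.~M.~L. D'Ottaviano, A simplicity bubble problem and zemblanity in digitally intermediated societies, arXiv:2304.10681.

\bibitem{Nomic}
F.~S. Abrah\~ao, R.~Arroyo, Nomic realism, simplicity, and the simplicity bubble effect, arXiv:2310.17035.

\bibitem{LV92}
M.~Li, P.~Vit\'anyi, Average case complexity under the universal distribution equals worst-case complexity, Information Processing Letters 42 (1992) 145--149.

\bibitem{Vovk}
V.~Vovk, The universal measure of nonstochastic objects, arXiv:2608.27098.

\bibitem{BS}
L.~Bienvenu, A.~Shen, Random semicomputable reals revisited, arXiv:1110.5028.

\bibitem{Bauwens}
B.~Bauwens, Prefix and plain Kolmogorov complexity characterizations of 2-randomness: simple proofs, arXiv:1310.5230.

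\bibitem{Andreev}
M.~Andreev, Busy beavers and Kolmogorov complexity, arXiv:1703.05170.

\bibitem{BLP}
G.~Barmpalias, A.~Lewis-Pye, Differences of halting probabilities, Journal of Computer and System Sciences 89 (2017) 349--360. Numbering as in arXiv:1604.00216.

\bibitem{Miller}
J.~S. Miller, On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e.\ reals, in: Computability and Complexity, Lecture Notes in Computer Science 10010, Springer, 2017.

\bibitem{Titov}
I.~Titov, Extending the limit theorem of Barmpalias and Lewis-Pye to all reals, arXiv:2407.14445.

\bibitem{DH}
R.~G. Downey, D.~R. Hirschfeldt, Algorithmic Randomness and Complexity, Springer, 2010.

\bibitem{LV}
M.~Li, P.~Vit\'anyi, An Introduction to Kolmogorov Complexity and Its Applications, 4th Edition, Springer, 2019.

\end{thebibliography}

\end{document}
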